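# Leverage in Differential Privacy: The Price of Exact Cuboids When Rows Are Independent

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A publisher releases $m$ counts exactly and everything else through a differentially private algorithm. How much smaller must $\epsilon$ be to keep a given individual safe? We study this question when the other rows are drawn independently from arbitrary distributions known to the adversary. We show that the answer is governed by one quantity, the *leverage* of the individual's secret. If the leverage is $\Lambda$, every $\epsilon$-differentially private algorithm, together with the exact counts, has privacy loss $O(\epsilon\Lambda\log(1/\delta))$ with slack $\delta$, as long as this bound is at most $1$. Conversely, one Gaussian mechanism reveals the secret once $\epsilon\Lambda$ exceeds a logarithmic threshold. Leverage is measured after discarding outlying rows, and for an adversary with no side information the upper bound must discard $\tilde O(m/\epsilon^2)$ of them.

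We apply this to exact cuboids of bounded dimension over attributes of bounded cardinality. Take any table with at least $\tilde O(m^2)$ rows whose entries are independently perturbed at a constant rate. Then dividing $\epsilon$ by $O(\sqrt m\log(1/\delta))$ protects every value of every individual. For binary attributes, this factor is optimal up to logarithms for every such family of cuboids.

## 1. INTRODUCTION

Differential privacy [9] limits what the output of an algorithm says about one row of a table. Publishers are often obliged to release some statistics exactly as well, and the two releases together can reveal what neither reveals alone [17]. The manuscript [1] studies this problem for data cubes and asks how the necessary noise depends on the exact cuboids. It calibrates noise to the largest minimal change of a table that preserves them. For two exact cuboids, this *generic sensitivity* grows linearly with their sizes. For three, minimal changes can be arbitrarily complicated [7].

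That approach treats all consistent tables alike. It cannot say whether a particular person in a particular population is at risk, and it does not count what the exact cuboids leak by themselves. We therefore fix a population, a person and a secret, and ask for the worst leakage of the *joint* release over *all* differentially private algorithms. Some assumption about the adversary is unavoidable, since one who knows all other rows can subtract them from the exact counts. We assume that the other rows are independent and that the adversary knows their distributions.

**Results.** The oldest attack on a statistical database is differencing: obtain a statistic with and without the target, and subtract. We show that a Fourier version of this attack is essentially the only one. Its strength is the leverage $\Lambda_r$, which compares the target's effect on the exact counts with the effect of any other row, apart from $r$ outliers in expectation.

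* **Large leverage gives an attack** (Theorem 3.1). If $\epsilon\Lambda_r\ge 40\sqrt{\ln(2/\delta_0)}$, an $(\epsilon,\delta_0)$-differentially private algorithm reveals the secret to an adversary who is told the outliers. For $r\le 1/20$ the adversary need not be told anything.
* **Small leverage rules out all attacks** (Theorem 3.2, our main result). Let the table have $n$ rows, and let the adversary be told $r$ of them in expectation. Every $(\epsilon,\delta/n^4)$-differentially private algorithm gives $(\alpha,\delta)$-indistinguishability with $\alpha=O(\epsilon\Lambda_{2r+r_0}\log(1/\delta))$, provided $\alpha\le1$. Here $r_0=\tilde O(m/\epsilon^2)$.
* **Leverage in data cubes is small when enough rows are uncertain** (Section 5). For cuboids of bounded dimension, it is at most a constant times the number of cuboids, whatever their sizes. For independently perturbed attributes of bounded cardinality it is $O(\sqrt m)$. For uniform binary attributes, one Laplace query matches the latter bound up to logarithms.

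**Organization.** Section 2 fixes the model. Section 3 defines leverage and gives the two general theorems, and Section 4 proves the upper bound. Section 5 estimates leverage in data cubes. Section 6 turns to consistent releases. Related work and the origins of our tools are discussed in Section 7, and Section 8 lists what remains open.

## 2. BACKGROUND AND NOTATIONS

In this section we describe the exact release, the noisy release and the adversary.

### 2.1 Data Cubes

A *fact table* $X=(X_1,\dots,X_n)$, $n\ge2$, has one row per individual. Each row lies in the finite domain $\mathcal U=A_1\times\dots\times A_d$. The *exact counts* are
$$Q(X)=\sum_{j=1}^n\phi(X_j),\qquad \phi:\mathcal U\to\{0,1\}^m .$$
In Sections 3 and 4 the map $\phi$ is arbitrary.

A *cuboid* $C$ is given by a nonempty set $[C]$ of attributes, whose size is its *dimension*. It has a *cell* for each assignment of values to $[C]$, and the cell counts the matching rows. The *base cuboid* uses all attributes. A set $\mathcal Q$ of exact cuboids corresponds to the map $\phi$ that lists the indicators of all their cells.

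### 2.2 Differential Privacy

Two random variables are *$(\epsilon,\delta)$-indistinguishable* if every event has probability under either one at most $e^\epsilon$ times its probability under the other, plus $\delta$. This property is preserved by post-processing and by taking the same mixture on both sides.

**DEFINITION 2.1** ([9, 10]). *An algorithm $\mathcal K$ is $(\epsilon,\delta_0)$-differentially private if $\mathcal K(X)$ and $\mathcal K(X')$ are $(\epsilon,\delta_0)$-indistinguishable whenever $X$ and $X'$ differ in one row.*

Suppose that one row changes a real query by at most $s$. Adding Laplace noise of scale $s/\epsilon$ is then $(\epsilon,0)$-differentially private. For a vector query with Euclidean sensitivity $s$ and $\epsilon<1$, Gaussian noise of standard deviation greater than $s\sqrt{2\ln(1.25/\delta_0)}/\epsilon$ per coordinate is $(\epsilon,\delta_0)$-differentially private [10, Theorem A.1].

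### 2.3 Adversaries

Fix a *target* row $i$ and two values $u,v\in\mathcal U$. The secret is whether $X_i=u$ or $X_i=v$. We write
$$g=\phi(v)-\phi(u).$$
The other rows are independent, with $X_j\sim\pi_j$. The distributions $\pi_j$ are arbitrary. In particular, a row known to the adversary has a point mass.

An *$r$-informed adversary* also chooses sets $O_j\subseteq\mathcal U$ with $\sum_{j\ne i}\pi_j(O_j)\le r$, and is told $(j,X_j)$ whenever $X_j\in O_j$. Taking $r=0$ means that there is no side information. The adversary's *view* consists of $Q(X)$, $\mathcal K(X)$ and the rows it is told.

**DEFINITION 2.2.** *$\mathcal K$ is $(\alpha,\delta)$-safe against $r$-informed adversaries if, for every choice of the sets $O_j$, the views under $X_i=u$ and $X_i=v$ are $(\alpha,\delta)$-indistinguishable.*

Probabilities are over the other rows and the coins of $\mathcal K$. This is the approximate form of Pufferfish privacy [18] for the given prior. It includes the leakage of the exact counts themselves.

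## 3. LEVERAGE AND PRIVACY

We begin with an example in which exact counts act as a lever.

**EXAMPLE 3.1.** Each row has a public group and a private bit, and the target's bit is $x_0$. The other rows form groups with bit sums $x_1,x_1',\dots,x_{s-1},x'_{s-1},x_s$. Suppose that $x_1-x_0$, $x_l'-x_l$ and $x_{l+1}-x_l-x_l'$ are published exactly for $1\le l<s$. Up to known constants these are counts, of ones in one group and zeros in others.

These $2s-1$ counts determine $x_s-2^{s-1}x_0$. So the query $x_s$, answered with Laplace noise, reveals $x_0$ unless $\epsilon=O(2^{-s})$. The query never reads the target's row.

### 3.1 Probes and Leverage

The example uses a linear form in the exact counts that reacts strongly to the target and weakly to everyone else. Counts are integers, so an adversary can also use linear forms modulo $1$, and can combine many of them.

**DEFINITION 3.1.** *A probe is a probability distribution $\sigma$ on $[0,1)^m$. For $z\in\mathbb Z^m$ let*
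$$\|z\|_\sigma=\big(\mathbb E_{\omega\sim\sigma}\sin^2(\pi\,\omega\cdot z)\big)^{1/2}.$$
*The probe detects $g$ if $\|g\|_\sigma\ge1/3$.*

The function $\|\cdot\|_\sigma$ is even and satisfies the triangle inequality.

**DEFINITION 3.2.** *The leverage $\Lambda_r$ is the supremum of $1/\lambda$ over all $\lambda>0$ for which some probe $\sigma$ detects $g$ and satisfies*
$$\sum_{j\ne i}\ \Pr_{Y,Y'\sim\pi_j}\big[\|\phi(Y)-\phi(Y')\|_\sigma>\lambda\big]\le r. \tag{1}$$
*Here $Y$ and $Y'$ are independent. If $g=0$, we set $\Lambda_r=1$.*

Leverage lies in $[1,\infty]$ and is nondecreasing in $r$. In Example 3.1, the single linear form $2^{-s}(x_s-2^{s-1}x_0)$ shows that $\Lambda_0\ge2^s/\pi$.

### 3.2 The Differencing Attack

**THEOREM 3.1.** *Let $\epsilon,\delta_0\in(0,1)$ and suppose that $\epsilon\Lambda_r\ge40\sqrt{\ln(2/\delta_0)}$. There are an $(\epsilon,\delta_0)$-differentially private algorithm and an $r$-informed adversary who identifies $X_i\in\{u,v\}$ with probability at least $0.97$ under either value. Without side information, the adversary succeeds with probability at least $0.97-r$.*

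**PROOF.** Choose a probe $\sigma$ that detects $g$ and satisfies (1) with $\lambda\le\epsilon/(35\sqrt{\ln(2/\delta_0)})$. Only finitely many values of $\|\cdot\|_\sigma^2$ matter. By Carathéodory's theorem we may assume that $\sigma$ has finitely many atoms $\omega_l$, with masses $c_l$. The map
$$F(z)=\big(\tfrac12\sqrt{c_l}\,e^{2\pi\mathrm i\,\omega_l\cdot z}\big)_l$$
satisfies $\|F(z)-F(z')\|_2=\|z-z'\|_\sigma$.

By averaging in (1), there are values $y_j$ such that the sets $O_j=\{y:\|\phi(y)-\phi(y_j)\|_\sigma>\lambda\}$ have total probability at most $r$.

The algorithm ignores row $i$ and replaces each $X_j\in O_j$ by $y_j$. It sums $\phi$ over the resulting rows to get $z$. It outputs $F(z)$ with Gaussian noise of standard deviation $1/12$ in each real coordinate. The Euclidean sensitivity is at most $2\lambda$, and $2\sqrt2/35<1/12$, so the algorithm is $(\epsilon,\delta_0)$-differentially private.

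From $Q(X)$ and the rows it is told, the adversary computes the value that $z$ would have under each hypothesis. The two candidates differ by $g$, so their images under $F$ are at least $1/3$ apart. Choosing the nearer image fails with probability at most $\Pr[N(0,1)>2]<0.03$. An adversary without side information assumes that no row was replaced, which is wrong with probability at most $r$. $\square$

### 3.3 No Attack Is Much Better

For $\epsilon,\delta\in(0,1/2]$, put
$$B=m\ln n+\ln(1/\delta),\qquad r_0=100B/\epsilon^2 .$$

**THEOREM 3.2.** *There is an absolute constant $C_0$ with the following property. Take any $\phi$, any distributions $\pi_j$, any $i,u,v$, any $\epsilon,\delta\in(0,1/2]$ and any $r\ge0$. Suppose that*
$$\alpha:=C_0\,\epsilon\,\Lambda_{2r+r_0}\ln(1/\delta)\le1 .$$
*Then every $(\epsilon,\delta/n^4)$-differentially private algorithm is $(\alpha,\delta)$-safe against $r$-informed adversaries.*

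The proof is in Section 4.

### 3.4 Discussion

For $r\ge r_0$, the two theorems agree up to logarithmic factors in $\epsilon$ and a factor $3$ in $r$. For adversaries without side information, the factor by which $\epsilon$ must shrink lies between $\Lambda_{1/20}$ and $\Lambda_{r_0}$, up to logarithms.

Some gap in $r$ is unavoidable. If the table consists of the target's bit and one fair bit, and their sum is exact, then $\Lambda_{1/20}\le3$. Yet the sum alone reveals the target half of the time.

The theorems also convert weak attacks into strong ones. Suppose that some algorithm as in Theorem 3.2 is not $(1,\delta)$-safe, perhaps only because of very rare tables and outputs. Then $\Lambda_{2r+r_0}>1/(C_0\epsilon\ln(1/\delta))$. So a differencing attack that is told $2r+r_0$ rows succeeds with probability $0.97$, using a privacy parameter only polylogarithmically larger than $\epsilon$ (provided that this parameter is below $1$).

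## 4. FROM A BREACH TO A PROBE

In this section we prove Theorem 3.2. We encode the distribution of the view as a Hilbert-space-valued function of the exact counts, concentrated on the views that breach privacy. Shifting by $g$ changes this function a great deal. Shifting by the change of a typical other row changes it very little. Its Fourier spectrum is therefore a probe of large leverage.

Throughout, $C_0\ge10$, and $O(\cdot)$ hides absolute constants that do not depend on $C_0$. Set
$$\delta_0=\frac{\delta}{n^4},\qquad \lambda=\frac1{2\Lambda_{2r+r_0}},\qquad \theta=\frac2\alpha\ln\frac{16}\delta .$$
Since $\alpha\le1$ and $\ln(16/\delta)\le5\ln(1/\delta)$,
$$\epsilon\le\min\{\alpha/2,\lambda\},\qquad \theta\ge2\pi/\alpha,\qquad \theta\epsilon\le20\lambda/C_0\le1. \tag{2}$$

### 4.1 Encoding a Distribution

The encoding has two ingredients. The first is a weight. Let $x_0=e^{-\alpha/2}$ and
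$$h(x)=\begin{cases}1+\theta(1-x/x_0),&0\le x\le x_0,\\ (x/x_0)^{-\theta},&x\ge x_0.\end{cases}$$
This function is positive, decreasing, convex and continuously differentiable. It satisfies $h\le2\theta$, $|h'|\le2\theta$ and $x|h'(x)|\le\theta h(x)$. Moreover,
$$h(x)\ge1\ \text{ for }x\le e^{-\alpha/2},\qquad h(x)^2\le\delta/16\ \text{ for }x\ge e^{-\alpha/4}. \tag{3}$$

The second ingredient is a direction. For $s\in\mathbb R$, let $\xi(s)\in L^2(\mathbb R)$ be the function $z\mapsto\sqrt{8/\alpha}\,\cos(4\pi(z-s)/\alpha)$ on $|z-s|\le\alpha/8$, extended by zero. It is a unit vector. The map $\xi$ is Lipschitz with constant $4\pi/\alpha\le2\theta$. Also, $\xi(s)\perp\xi(s')$ when $|s-s'|\ge\alpha/4$.

For $p>0$ and $q\ge0$ define
$$\gamma(p,q)=\sqrt p\;h(q/p)\,\xi(\ln p),\qquad \gamma(0,q)=0 .$$
Let $P(t,o)$ be a finitely supported nonnegative function of $t\in\mathbb Z^m$ and an output $o$. Write $\tau_zP(t,o)=P(t-z,o)$. Define
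$$\Gamma P=\gamma(P,\tau_gP),\qquad D(P)=\|\Gamma P\|^2=\sum_{t,o}\|\Gamma P(t,o)\|^2 ,$$
where $\gamma$ is applied pointwise. The map $\Gamma$ commutes with shifts. The functional $D$ is convex, because $p\,h(q/p)^2$ is the perspective of the bounded convex function $h^2$. For a probability distribution, $D(P)\le4\theta^2$.

**LEMMA 4.1.** *If the distributions $P$ and $P'$ are $(\epsilon,\delta_0)$-indistinguishable, then*
$$\|\Gamma P-\Gamma P'\|^2=O\big(\theta^2\epsilon^2D(P)+\theta^4\delta_0\big).$$

**PROOF.** Let $P''$ be $P'$ clipped pointwise to $[e^{-\epsilon}P,e^\epsilon P]$. Then $\sum|P'-P''|\le2\delta_0$.

The derivatives of $\gamma$ with respect to $\ln p$ and $\ln q$ have norm $O(\theta)\|\gamma\|$. Since $\theta\epsilon\le1$, this gives $\|\Gamma P-\Gamma P''\|^2=O(\theta^2\epsilon^2)D(P)$.

With $x=q/p$, the derivative of $\gamma$ with respect to $\sqrt p$ has norm $O(\theta)h(x)=O(\theta^2)$. The derivative with respect to $\sqrt q$ has norm $2\sqrt x\,|h'(x)|=O(\theta^2)$. Since $(\sqrt a-\sqrt b)^2\le|a-b|$, we get $\|\Gamma P'-\Gamma P''\|^2=O(\theta^4\delta_0)$. $\square$

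**LEMMA 4.2.** *Let $P=\frac12(P_++P_-)$. Put $\Delta=\frac12(D(P_+)+D(P_-))-D(P)$, and put $a=(P_+-P_-)/(2P)$ on the support of $P$. Then*
$$\sum_\pm\|\Gamma P_\pm-\Gamma P\|^2=O\Big(\Delta+\theta^2\sum_{t,o}\|\Gamma P(t,o)\|^2a(t,o)^2\Big).$$

**PROOF.** Fix a point with $p=P(t,o)>0$, and let $p_\pm=(1\pm a)p$. Let $h_0$ and $h_\pm$ be the values of the weight in $\Gamma P$ and $\Gamma P_\pm$ at this point, with $h_\pm=0$ if $p_\pm=0$. At this point,
$$\|\Gamma P_\pm-\Gamma P\|\le\sqrt{p_\pm}\,|h_\pm-h_0|+h_0\big\|\sqrt{p_\pm}\,\xi(\ln p_\pm)-\sqrt p\,\xi(\ln p)\big\| .$$
The map $s\mapsto s\,\xi(2\ln s)$ is $O(\theta)$-Lipschitz, and $|\sqrt{p_\pm}-\sqrt p|\le\sqrt p\,|a|$. So the second term is $O(\theta)\,h_0\sqrt p\,|a|$.

Since $h$ is convex and decreasing, $\frac12\sum_\pm p_\pm h_\pm\ge ph_0$. Expanding the square gives
$$\tfrac12\sum_\pm p_\pm(h_\pm-h_0)^2\le\tfrac12\sum_\pm p_\pm h_\pm^2-ph_0^2 .$$
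The right side sums to $\Delta$ over all points. $\square$

### 4.2 Most Rows Stay Uncertain

The next lemma controls the quantity $a$ in Lemma 4.2, summed over many rows.

**LEMMA 4.3.** *Let $b$ be uniform on $\{-1,1\}^N$. Let $K$ be $(\epsilon,\delta_0)$-differentially private in $b$, with finitely many outputs. Let $T(b)$ take at most $M$ values, and let $a=\mathbb E[b\mid T(b),K(b)]\in\mathbb R^N$. For $\beta\in(0,1)$ and $R=\epsilon\sqrt N+\sqrt{2\ln(M/\beta)}$,*
$$\mathbb E\big(\|a\|^2-R^2\big)_+\le2N^{3/2}\delta_0+4N\beta .$$

**PROOF.** Let $\mu_j=\mathbb E[b_j\mid K,b_1,\dots,b_{j-1}]$. Fix $b_1,\dots,b_{j-1}$, and let $p_\pm$ be the laws of $K$ when $b_j=\pm1$. They are $(\epsilon,\delta_0)$-indistinguishable, and $\mu_j=(p_+-p_-)/(p_++p_-)$. With $s=\tanh(\epsilon/2)\le\epsilon$,
$$p_+-p_--s(p_++p_-)=(1-s)(p_+-e^\epsilon p_-).$$
Summing positive parts, and doing the same with the signs exchanged, gives $\mathbb E(|\mu_j|-\epsilon)_+\le\delta_0$. Hence $\mathbb E(\|\mu\|-\epsilon\sqrt N)_+\le N\delta_0$.

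Given $K$, the variables $b_j-\mu_j$ are martingale differences, each confined to an interval of length $2$. Also, given $K$, the vector $e=a/\|a\|$ takes at most $M$ values (set $e=0$ if $a=0$). By the Azuma–Hoeffding inequality and a union bound, $\langle e,b-\mu\rangle>\sqrt{2\ln(M/\beta)}$ has probability at most $\beta$. This inner product never exceeds $2\sqrt N$. Therefore
$$\mathbb E(\langle e,b\rangle-R)_+\le N\delta_0+2\sqrt N\beta .$$
Since $\|a\|=\mathbb E[\langle e,b\rangle\mid T,K]$, Jensen's inequality gives the same bound for $\mathbb E(\|a\|-R)_+$. Finally, $\|a\|\le\sqrt N$ implies $(\|a\|^2-R^2)_+\le2\sqrt N(\|a\|-R)_+$. $\square$

### 4.3 Proof of Theorem 3.2

If $g=0$, the views are $(\epsilon,\delta_0)$-indistinguishable and we are done. So let $g\ne0$. Because $\Lambda_{2r+r_0}$ is finite, $r_0<n$. Thus $n>400$, $m\le n$ and $\theta^2\le\epsilon^{-2}\le n$. Put $\beta=\delta/n^3$.

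We may assume that $\mathcal K$ has finitely many outputs. Indeed, the rest of the view takes finitely many values, so any one event depends on the output only through a finite post-processing.

**Step 1: a breach makes $D$ large.** Let $t=\sum_{j\ne i}\phi(X_j)$. Let $o$ consist of the rows told to the adversary and the output of $\mathcal K$ when $X_i=u$. Let $P$ be the law of $(t,o)$.

After $\phi(u)$ is subtracted from the exact counts, the view under $u$ has law $P$. The view under $v$ is $(\epsilon,\delta_0)$-indistinguishable from $\tau_gP$. We will prove
$$\Pr_P\big[\tau_gP<e^{-\alpha/2}P\big]\le\delta/2 . \tag{4}$$
This gives one direction of indistinguishability with parameters $(\alpha/2+\epsilon,\ \delta/2+e^{1/2}\delta_0)$, which are at most $(\alpha,\delta)$. Exchanging $u$ and $v$ gives the other direction.

Suppose that (4) fails. By (3), $D(P)>\delta/2$.

**Step 2: choosing rows that every probe must feel.** Call a pair $(y,y')$ of values for row $j$ *clean* if neither value is in $O_j$. Pairs that are not clean have total probability at most $2r$. Since $1/\lambda>\Lambda_{2r+r_0}$, every probe $\sigma$ that detects $g$ has $\|\phi(y)-\phi(y')\|_\sigma>\lambda$ on clean pairs of total probability more than $r_0$.

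Draw $Y_j^+,Y_j^-\sim\pi_j$ independently and let $g_j=\phi(Y_j^+)-\phi(Y_j^-)$. Consider weights $w_j=w_j(Y_j^+,Y_j^-)\in[0,1]$, supported on clean pairs, with $\sum_j\mathbb Ew_j=r_0$. For each probe that detects $g$, some such weights satisfy
$$\sum_{j\ne i}\mathbb E\big[w_j\|g_j\|_\sigma^2\big]\ge r_0\lambda^2 . \tag{5}$$
The left side is bilinear in $w$ and the finite vector of values $\|\phi(y)-\phi(y')\|_\sigma^2$. Both range over compact convex sets. By the minimax theorem, one choice of $w$ satisfies (5) for all probes that detect $g$. Fix it.

**Step 3: revealing the remaining rows.** Generate the table as $X_j=Y_j^{b_j}$, with independent fair signs $b_j$. For $\rho\in[1/2,1]$, declare row $j$ *free* with probability $\rho w_j$, independently of the signs and of the other rows. Let $J$ be the set of free rows. Let $Z$ consist of all the pairs, the set $J$, and the signs outside $J$.

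Given $Z$, the signs in $J$ are uniform. The rows told to the adversary are determined by $Z$, since free rows have clean pairs. Let $P_Z$ be the law of $(t,o)$ given $Z$, and let $\bar D(\rho)=\mathbb E D(P_Z)$. By convexity,
$$\delta/2<\bar D(\rho)\le4n .$$

For $j\in J$, let $P_{j,\pm}$ be $P_Z$ further conditioned on $b_j=\pm1$. Let $\Delta_j\ge0$ and $a_j$ be the corresponding quantities in Lemma 4.2. Removing $j$ from $J$ reveals $b_j$ and raises $D$ by $\Delta_j$ on average. Differentiating in $\rho$ therefore gives
$$-\bar D'(\rho)=\rho^{-1}\,\mathbb E\sum_{j\in J}\Delta_j .$$
By the mean value theorem for $\ln\bar D$, there is $\rho\in[1/2,1]$ with
$$\mathbb E\sum_{j\in J}\Delta_j\le2\ln(8n/\delta)\,\bar D(\rho)=O(B)\,\bar D(\rho). \tag{6}$$
Fix this $\rho$ and write $\bar D=\bar D(\rho)$.

**Step 4: the free rows inherit (5).** Let
$$W(\omega)=\sum_{j\in J}\sin^2(\pi\,\omega\cdot g_j),\qquad \overline W(\omega)=\sum_{j\ne i}\mathbb E\big[w_j\sin^2(\pi\,\omega\cdot g_j)\big].$$
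The variable $W(\omega)$ is a sum of independent terms in $[0,1]$ and has mean $\rho\overline W(\omega)$. So $\mathbb Ee^{-W}\le e^{-(1-1/e)\rho\overline W}\le e^{-\overline W/4}$, and $\Pr[W<\overline W/4-x]\le e^{-x}$.

Apply this to the $n^{2m}$ points of the grid of spacing $n^{-2}$. Rounding $\omega$ to the grid changes $W$ and $\overline W$ by at most $\pi m/n\le\pi$. Thus, with probability at least $1-\beta$, for all $\omega$,
$$W(\omega)\ge\overline W(\omega)/4-2m\ln n-\ln(1/\beta)-4\ge\overline W(\omega)/4-9B .$$
Average over $\omega\sim\sigma$, and use (5) and $r_0\lambda^2\ge100B$. We obtain
$$\sum_{j\in J}\|g_j\|_\sigma^2\ge r_0\lambda^2/8\quad\text{for every probe that detects }g. \tag{7}$$
By the Chernoff bound, $|J|\le2r_0$ fails with probability at most $e^{-r_0/3}\le\beta$.

Call $Z$ *good* if (7) holds, $|J|\le2r_0$, and $D(P_Z)\ge\delta/8$. The other values of $Z$ contribute at most $8n\beta+\delta/8\le\delta/4$ to $\bar D$. Hence
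$$\mathbb E\big[D(P_Z);\,Z\text{ good}\big]\ge\bar D/2. \tag{8}$$

**Step 5: the probe.** Fix a good $Z$ and let $G=\Gamma P_Z$. Let $\widehat G$ be its Fourier transform in $t$. Let $\sigma$ have density $\sum_o\|\widehat G(\omega,o)\|^2/D(P_Z)$. By Parseval's identity, $\sigma$ is a probe and
$$\|\tau_zG-G\|^2=4D(P_Z)\,\|z\|_\sigma^2\qquad\text{for all }z\in\mathbb Z^m .$$
At every point where $\tau_gP_Z\le e^{-\alpha/4}P_Z$, the vectors $G$ and $\tau_gG$ are orthogonal, by the choice of $\xi$. By (3), all other points contribute at most $\delta/16\le D(P_Z)/2$ to $\|G\|^2$. So $\|\tau_gG-G\|^2\ge D(P_Z)/2$, and $\|g\|^2_\sigma\ge1/8$. The probe detects $g$, and (7) gives
$$\sum_{j\in J}\|\tau_{g_j}G-G\|^2\ge\tfrac12\,r_0\lambda^2D(P_Z). \tag{9}$$

**Step 6: the opposite estimate.** For $j\in J$, the laws $P_{j,+}$ and $\tau_{g_j}P_{j,-}$ differ only in the value of row $j$ that is given to $\mathcal K$. So they are $(\epsilon,\delta_0)$-indistinguishable. By the triangle inequality,
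$$\|\tau_{g_j}G-G\|\le\|G-\Gamma P_{j,-}\|+\|\Gamma\tau_{g_j}P_{j,-}-\Gamma P_{j,+}\|+\|\Gamma P_{j,+}-G\| .$$
Apply Lemma 4.1 to the middle term and Lemma 4.2 to the other two. Since $D(P_{j,+})\le2D(P_Z)+2\Delta_j$ and $\theta\epsilon\le1$,
$$\|\tau_{g_j}G-G\|^2=O\Big(\Delta_j+\theta^2\sum_{t,o}\|G(t,o)\|^2a_j(t,o)^2+\theta^2\epsilon^2D(P_Z)+\theta^4\delta_0\Big).$$

Now $a_j=\mathbb E[b_j\mid t,o,Z]$. Apply Lemma 4.3 to the signs in $J$, with $M=n^m$. Because $\epsilon^2|J|\le200B$, we have $R^2=O(B)$. Because $\|G(t,o)\|^2\le4\theta^2P_Z(t,o)$,
$$\theta^2\sum_{t,o}\|G(t,o)\|^2\sum_{j\in J}a_j^2\le\theta^2R^2D(P_Z)+4\theta^4\big(2n^{3/2}\delta_0+4n\beta\big)=O\big(\theta^2B\,D(P_Z)+\delta\big).$$
Also $|J|\theta^4\delta_0\le\delta$. Summing over $j\in J$ gives
$$\sum_{j\in J}\|\tau_{g_j}G-G\|^2=O\Big(\sum_{j\in J}\Delta_j+\theta^2B\,D(P_Z)+\delta\Big). \tag{10}$$

Take expectations of (9) and (10) over good $Z$, and use (6), (8) and $\delta<2\bar D$. The result is $r_0\lambda^2\bar D=O(\theta^2B)\bar D$, that is, $\lambda=O(\theta\epsilon)$. By (2), $\lambda=O(\lambda/C_0)$. This is impossible when $C_0$ is large enough. So (4) holds, and the theorem follows. $\square$

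## 5. CALIBRATING NOISE IN TABLES

To use Theorem 3.2 we need to bound the leverage. In this section $\mathcal Q$ is a set of exact cuboids of dimension at most $k$, with $m$ cells in total. Let $\mathcal S$ be the family of nonempty attribute sets contained in $[C]$ for some $C\in\mathcal Q$. The upper bounds hold for all $u$ and $v$, however unlikely these values are in the population.

### 5.1 Estimating Leverage

**DEFINITION 5.1.** *A row is $\zeta$-uncertain if, for every $C\in\mathcal Q$, each cell of $C$ has conditional probability at least $\zeta$ given the row's attributes outside $[C]$. A row is $\eta$-smooth if its attributes are independent and each takes each of its values with probability at least $\eta$.*

The first condition allows correlated attributes and large cardinalities.

**LEMMA 5.1.** *If more than $2\cdot3^k|\mathcal Q|\,r/\zeta$ of the other rows are $\zeta$-uncertain, then $\Lambda_r\le6\cdot3^k|\mathcal Q|$.*

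**PROOF.** Let $\sigma$ detect $g$ and satisfy (1). Call a pair of values *long* if their images under $\phi$ are more than $\lambda$ apart in $\|\cdot\|_\sigma$. For some $\zeta$-uncertain row $j$, an independent pair $Y,Y'\sim\pi_j$ is long with probability less than $\zeta/(2\cdot3^k|\mathcal Q|)$.

Write $u_AY$ for $Y$ with the attributes in $A$ replaced by those of $u$. Each coordinate of $\phi$ depends only on the attributes of one cuboid. So Möbius inversion gives
$$g=\sum_{S\in\mathcal S}\ \sum_{A\subseteq S}(-1)^{|S\setminus A|}\big(\phi(v_AY)-\phi(u_AY)\big).$$
There are at most $3^k|\mathcal Q|$ terms. The laws of $u_AY$ and $v_AY$ are at most $\pi_j/\zeta$ pointwise. By a union bound, there is a choice of $Y,Y'$ for which none of the pairs $(u_AY,Y')$ and $(v_AY,Y')$ is long. Then $1/3\le\|g\|_\sigma\le2\cdot3^k|\mathcal Q|\lambda$. $\square$

**EXAMPLE 5.1.** Let all attributes have cardinality $a$. If two $1$-dim cuboids are exact, the generic sensitivity is $2a$ [17, 1], while Lemma 5.1 gives leverage at most $36$. If all $2$-dim cuboids are exact, a case left open in [1], it gives leverage at most $27d^2$. The cardinality affects only the number of uncertain rows required.

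When there are many cuboids, smoothness gives a square-root improvement. Write $\langle\!\langle x\rangle\!\rangle$ for the distance from $x$ to the nearest integer, so that $2\langle\!\langle x\rangle\!\rangle\le|\sin\pi x|\le\pi\langle\!\langle x\rangle\!\rangle$.

We use hypercontractivity in the following form [21, Chapter 10]. On a product space in which each value of each coordinate has probability at least $\eta$, every sum $F$ of functions of at most $k$ coordinates satisfies $\mathbb EF^4\le C_{k,\eta}(\mathbb EF^2)^2$.

**LEMMA 5.2.** *There is $c=c(k,\eta)>0$ with the following property. Let $Y,Y'$ be independent copies of an $\eta$-smooth row, and let $f=\omega\cdot\phi$ for any $\omega\in\mathbb R^m$. With probability at least $c$,*
$$\langle\!\langle f(Y)-f(Y')\rangle\!\rangle\ge\frac c{\sqrt m}\,\langle\!\langle f(u)-f(v)\rangle\!\rangle .$$

**PROOF.** Fix a reference value for each attribute. A *pattern* $\kappa$ assigns non-reference values $\kappa_l$ to the attributes of some $S\in\mathcal S$. Its size is $|S|$. Define
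$$1_\kappa(y)=\prod_{l\in S}1[y_l=\kappa_l],\qquad \chi_\kappa(y)=\prod_{l\in S}\big(1[y_l=\kappa_l]-\Pr[Y_l=\kappa_l]\big).$$
The functions $1_\kappa$ and the constant function form a basis of the span of the cell indicators. So there are at most $m$ patterns.

Each $1_\kappa$ equals $\chi_\kappa$ plus terms of smaller size. Subtract integer multiples of the $1_\kappa$ from $f$, in decreasing order of size. This does not change $f$ modulo $1$, and it lets us assume that
$$f=\text{const}+\sum_\kappa c_\kappa\chi_\kappa,\qquad|c_\kappa|\le1/2 .$$

For one attribute, the covariance matrix of the non-reference indicators has its eigenvalues in $[\eta^2,1]$. Functions $\chi_\kappa$ with different attribute sets are orthogonal. So, for all real coefficients $e_\kappa$,
$$\eta^{2k}\sum e_\kappa^2\le\mathbb E\Big(\sum e_\kappa\chi_\kappa(Y)\Big)^2\le\sum e_\kappa^2 . \tag{11}$$
Let $V_s$ be the sum of $c_\kappa^2$ over patterns of size $s$, and let $V=\sum_sV_s$. Put $c_1=1/(8C_{k,\eta})$.

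*Case 1: $V\le c_1/8$.* Let $F=f(Y)-f(Y')$. By (11), hypercontractivity and the Paley–Zygmund inequality, $|F|\ge\eta^k\sqrt V$ with probability at least $2c_1$. By Chebyshev's inequality, $|F|>1/2$ with probability at most $8V\le c_1$. Thus $\langle\!\langle F\rangle\!\rangle\ge\eta^k\sqrt V$ with probability at least $c_1$. This suffices, because $|f(u)-f(v)|\le2\sum|c_\kappa|\le2\sqrt{mV}$.

*Case 2: $V>c_1/8$.* Choose $s$ to maximize $2^{(k+6)s}V_s$. Then $V_s\ge c_2(k,\eta)>0$ and $\sum_{t>s}V_t\le2^{-k-5}V_s$.

For a pattern $\kappa$ of size $s$, let $\partial_\kappa$ take, in each of its attributes $l$, the difference between the value $\kappa_l$ and the reference value. Then
$$\partial_\kappa f=c_\kappa+R_\kappa,\qquad R_\kappa=\sum_{\kappa'\supsetneq\kappa}c_{\kappa'}\chi_{\kappa'\setminus\kappa}.$$
By (11), the sum of $\mathbb ER_\kappa^2$ over patterns of size $s$ is at most $2^k\sum_{t>s}V_t\le V_s/32$. Hence some $\kappa$ has $c_\kappa^2-16\,\mathbb ER_\kappa^2\ge V_s/(2m)$.

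For this $\kappa$, with probability at least $3/4$ we have $|R_\kappa(Y)|\le|c_\kappa|/2$. Since $|c_\kappa|\le1/2$, it follows that $\langle\!\langle\partial_\kappa f(Y)\rangle\!\rangle\ge|c_\kappa|/2$.

Finally, $\partial_\kappa f(Y)$ is a signed sum of $2^s$ terms $f(\tilde Y)-f(Y')$. Each $\tilde Y$ is $Y$ with $s$ attributes overwritten, so its law is at most $\eta^{-k}$ times that of $Y$. Therefore, with probability at least $\frac34(\eta/2)^k$,
$$\langle\!\langle f(Y)-f(Y')\rangle\!\rangle\ge2^{-k-1}|c_\kappa|\ge2^{-k-1}\sqrt{c_2/(2m)} .$$
This suffices, because $\langle\!\langle f(u)-f(v)\rangle\!\rangle\le1/2$. $\square$

**LEMMA 5.3.** *Let $c$ be as in Lemma 5.2. If more than $2r/c$ of the other rows are $\eta$-smooth, then $\Lambda_r=O_{k,\eta}(\sqrt m)$.*

**PROOF.** Let $\sigma$ detect $g$ and satisfy (1). For some $\eta$-smooth row, the event $E$ that $\|\phi(Y)-\phi(Y')\|_\sigma\le\lambda$ has probability at least $1-c/2$. For each $\omega$, it meets the event of Lemma 5.2 with probability at least $c/2$. Hence
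$$\lambda^2\ge\mathbb E_{\omega\sim\sigma}\,\mathbb E\big[\sin^2\big(\pi\,\omega\cdot(\phi(Y)-\phi(Y'))\big);E\big]\ge\frac{2c^3}{\pi^2m}\|g\|_\sigma^2\ge\frac{2c^3}{9\pi^2m}.\qquad\square$$

**THEOREM 5.4.** *Let $\alpha\in(0,1]$, $\delta\in(0,1/2]$ and $r\ge0$. In each case below, every $(\epsilon,\delta/n^4)$-differentially private algorithm is $(\alpha,\delta)$-safe against $r$-informed adversaries, for all $u$ and $v$.*

*(i) $\epsilon=\alpha/\big(6C_0\,3^k|\mathcal Q|\ln(1/\delta)\big)$, and more than $2\cdot3^k|\mathcal Q|(2r+r_0)/\zeta$ of the other rows are $\zeta$-uncertain.*

*(ii) $\epsilon=c'\alpha/\big(\sqrt m\ln(1/\delta)\big)$, and more than $(2r+r_0)/c'$ of the other rows are $\eta$-smooth. Here $c'>0$ depends only on $k$ and $\eta$.*

**PROOF.** Insert Lemma 5.1 or Lemma 5.3, with $2r+r_0$ in place of $r$, into Theorem 3.2. $\square$

**EXAMPLE 5.2.** Start from any table with attributes of bounded cardinality. Independently replace each entry by a uniform value with a small constant probability, as a model of response error that the adversary cannot predict. Every row of the recorded table is then smooth.

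For bounded $k$ and $r=0$, part (ii) applies to every individual once $n$ exceeds a constant times $m(m\ln n+\ln(1/\delta))\ln^2(1/\delta)/\alpha^2$. By taking mixtures, the other rows of the starting table may even be arbitrarily correlated with one another.

### 5.2 The Square Root Is Necessary

Part (ii) is tight up to logarithms for every family of cuboids on binary attributes. This holds even for pure differential privacy and without side information.

**THEOREM 5.5.** *Let all attributes be binary and let the other rows be uniform. Put*
$$H=\sqrt m\,/\,\big(4e\ln(20n)\big)^{k/2}.$$
*For every $u$ there are a value $v$ and a function $\psi:\mathcal U\to[-1,1]$ with the following property. Any estimate of $\sum_{j\ne i}\psi(X_j)$ that has error less than $H/2$ with probability $0.95$ identifies $X_i\in\{u,v\}$, together with the exact cuboids, with probability at least $0.9$. In particular, the Laplace mechanism does so for $\epsilon\ge12/H$.*

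**PROOF.** Write the attribute values as $\pm1$. Let $t=(2e\ln(20n))^{k/2}$ and
$$f(y)=\frac1{t\sqrt{|\mathcal S|}}\sum_{S\in\mathcal S}\prod_{l\in S}u_ly_l .$$
Since $|\mathcal S|\ge|\mathcal Q|\ge2^{-k}m$, we have $f(u)\ge H$. Since $f$ has mean zero, some $v$ has $f(v)\le0$.

A polynomial of degree at most $k$ in uniform signs exceeds $t$ times its $L^2$ norm with probability at most $\exp(-kt^{2/k}/(2e))$, for $t\ge(2e)^{k/2}$ [21, Theorem 9.23]. Hence, with probability at least $0.95$, all the other rows have $|f(X_j)|\le1$.

Let $\psi$ be $f$ clipped to $[-1,1]$. The exact cuboids determine $\sum_jf(X_j)$. Subtracting the estimate leaves $f(X_i)$ with error less than $H/2$, with probability at least $0.9$. Comparing the result with $H/2$ identifies $X_i$. Finally, Laplace noise of scale $2/\epsilon$ reaches $H/2$ in absolute value with probability $e^{-\epsilon H/4}\le e^{-3}<0.05$. $\square$

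## 6. CONSISTENCY AND NOISE

A noisy cube should agree with the exact cuboids. The adversary's view already contains these cuboids, so enforcing agreement afterwards costs no privacy. We use the least-squares step of [1].

**COROLLARY 6.1.** *Under either hypothesis of Theorem 5.4, there is an $(\alpha,\delta)$-safe, real-valued release of the base cuboid that agrees with all exact cuboids and is unbiased. Each cell has standard deviation $O(3^k|\mathcal Q|\ln(1/\delta)/\alpha)$ in case (i), and $O_{k,\eta}(\sqrt m\ln(1/\delta)/\alpha)$ in case (ii).*

**PROOF.** Add independent Laplace noise of scale $2/\epsilon$ to each base cell. Replacing a row changes the base cuboid by at most $2$ in $L^1$, so this is $(\epsilon,0)$-differentially private [9]. Project the result orthogonally onto the affine space of tables with the published cuboids. The projection is a function of the view, so it remains safe.

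The true table lies in that affine space. The error is therefore an orthogonal projection of the noise. It has mean zero and variance at most $8/\epsilon^2$ in each cell. $\square$

Several noisy releases can be combined by ordinary composition [10] before Theorem 3.2 is applied, so the leverage is paid only once.

The algorithm $\mathcal K$ must be differentially private as a function of the whole table, including any use it makes of the exact counts before post-processing. If it is instead chosen from a list of $M$ safe algorithms after the exact counts are seen, summing over the list gives $(\alpha,M\delta)$-safety.

## 7. RELATED WORK

*Exact statistics.* Kifer and Machanavajjhala introduced induced neighbors and computed the sensitivity for row and column sums [17]. The manuscript [1] extends this to any two cuboids. Pufferfish [18] and Blowfish [16] relate such definitions to the class of all independent priors conditioned on the constraints. Other work on invariants includes congenial privacy [14], subspace privacy [12], privacy for partially private data [23] and semi-differential privacy [6]. These works mainly redefine the guarantee relative to the published values. We keep ordinary differential privacy, include the leakage of the exact values, and bound from both sides what it guarantees for a given prior. In exchange, our guarantee relies on the randomness of the other rows, so it is not comparable with generic differential privacy.

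*Differential privacy under a given prior.* The question closest to ours is that of Ghosh and Kleinberg [13]. They determine the worst inference from a differentially private algorithm for positively affiliated binary data, and bound it under weak dependence. Conditioning on exact counts generally violates both assumptions. The Wasserstein mechanism [24] calibrates a given query to a given class of priors. Bai et al. [3] translate differential privacy into Pufferfish privacy through a group size and an additive penalty. Noiseless and distributional privacy [5, 4, 15] use the randomness of the data to protect exact answers, as we do. We know of no earlier two-sided bound that covers all independent priors, all exact counts and all differentially private algorithms.

*Tools.* Probes are translation-invariant Hilbertian metrics, as studied by von Neumann and Schoenberg [26]. Statistical leverage scores appear in per-instance privacy [27], and the test in Theorem 5.5 is a tracing statistic [11]. Representing a row as a fair choice between two samples is the symmetrization used in [25]. Lemma 4.3 follows the idea of combining privacy with description length [8]. Step 3 is a form of the pinning argument [20, 22]. The weight $h$ adapts the passage from Poincaré inequalities to exponential tails [19]. The coefficient rounding in Lemma 5.2 is Babai's [2].

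## 8. CONCLUSIONS

When rows are independent, the damage that exact counts do to differential privacy is governed by leverage, up to logarithmic factors and an allowance for outliers. In large smoothed data cubes of bounded dimension and cardinality, the price is at most about the square root of the number of exact cells, and for binary attributes this is tight.

Several questions remain. We do not know whether the allowance $\tilde O(m/\epsilon^2)$ can be reduced, which would lower the requirement of about $m^2$ rows in Example 5.2. The general attack uses Gaussian noise, so pure differential privacy may be safer than Theorem 3.2 says for some priors. The optimal dependence on $\delta$ is open, and we give no efficient algorithm for computing leverage in general.
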